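\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Otil}{\tilde O}

\title{Sublinear Classification at Every Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sublinear perceptron of Clarkson, Hazan and Woodruff finds an
$\eps$-approximate maximum-margin classifier for $n$ points in the unit ball of
$\R^d$ in time $O(\eps^{-2}(n+d)\log n)$. We give an algorithm that succeeds with
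probability $1-1/n$ and has expected running time
\[
O\Big((1-\sigma+\eps)\Big(\frac{n\log n}{\eps^2}+\frac{d}{\eps(\sigma+\eps)}\Big)\Big),
\]
where $\sigma$ is the margin, which the algorithm is not told. This is never
worse than the earlier bound, and can be better by a polynomial factor. We show
that for this success probability it is optimal up to a constant factor, whenever
$\eps\le\sigma(1-\sigma)/200$ and the bound is sublinear in $nd$. We also show
that estimating the value of the margin is as hard as finding a classifier, up to
polylogarithmic factors. It follows that estimating the squared radius of the
minimum enclosing ball takes $\tilde\Theta(\eps^{-2}n+\eps^{-1}d)$ time, which
closes a gap of $\eps^{-1}$ left by Clarkson, Hazan and Woodruff.
\end{abstract}

\section{Introduction}

In linear classification we are given positive and negative examples as points
of Euclidean space, and we look for a hyperplane that separates them by as wide a
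margin as possible. The classical perceptron \cite{Nov} may scan all of the data
for each update. Clarkson, Hazan and Woodruff \cite{CHW} showed that most of the
data need never be read. Their main theorem is that, for $n$ examples in the unit
ball of $\R^d$, a hyperplane whose margin is within $\eps$ of the optimum
$\sigma$ can be found with probability $1/2$ in time $O(\eps^{-2}(n+d)\log n)$.

Their lower bound nearly matches this when $\eps$ is comparable to $\sigma$, that
is, when the goal is to find some separating hyperplane. It does not when
$\eps\ll\sigma$, which is the setting of the hard-margin support vector machine,
where we want nearly the best hyperplane. There the lower bound, proved for
estimating $\sigma$, falls to $\Omega((n+d)/(\sigma\eps))$. A second algorithm in
\cite[\S3.3]{CHW} reaches this dependence on $d$, but pays an extra factor
$\sigma^{-2}$ in the dependence on $n$.

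We determine the correct dependence on the margin. Our main result,
Theorem~\ref{thm:main}, is an algorithm with failure probability $\delta$ and
expected running time $O(\Phi)$, where
\begin{equation}\label{eq:Phi}
\Phi\equiv(1-\sigma+\eps)\left(\frac{n\log(n/\delta)}{\eps^2}
+\frac{d}{\eps(\sigma+\eps)}\right).
\end{equation}
For example, if $\sigma=\eps^{1/3}$ and $d=n\eps^{-2/3}$, both bounds of
\cite{CHW} are at least $n\eps^{-8/3}$, while $\Phi=O(n\eps^{-2}\log n)$ for
$\delta=1/n$. As $\sigma$ approaches $1$, the term in $n$ improves as well.

As in \cite{CHW}, a dual player learns a distribution over the examples by
sampling columns of the data matrix, and a primal player moves toward rows drawn
from that distribution. Our primal player keeps a point in the convex hull of the
examples. Every such point is at distance at least $\sigma$ from the origin, and
there the Euclidean norm is smooth, so this player needs far fewer rows than its
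opponent needs columns. Giving the two players equal \emph{time} then yields a
schedule that does not depend on $\sigma$.

We prove that both terms of \eqref{eq:Phi} are necessary, up to a constant factor
when $\delta\le1/n$. One might still hope to estimate the number $\sigma$ faster,
since one example that is violated by $\eps$ may change $\sigma$ by only about
$\eps^2/\sigma$. Our second lower bound rules this out, up to polylogarithmic
factors. It also settles the complexity of estimating the radius of the minimum
enclosing ball. Figure~\ref{fig:results} lists the results.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
 & Previous \cite{CHW} & Here & \\ \hline
classification, time &
 $\Otil\big(\min\{\frac{n+d}{\eps^2},\frac{n}{\sigma^2\eps^2}+\frac{d}{\sigma\eps}\}\big)$ &
 $O\big((1-\sigma)(\frac{n\log n}{\eps^2}+\frac{d}{\sigma\eps})\big)$ &
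 \S\ref{sec:hp}\\
classification, lower bound & &
 $\Omega\big((1-\sigma)(\frac{n\log n}{\eps^2}+\frac{d}{\sigma\eps})\big)$ &
 \S\ref{sec:lbclass}\\
margin value, lower bound &
 $\Omega\big(\frac{n+d}{\sigma\eps}\big)$ if $1-\sigma=\Omega(1)$ &
 $\tilde\Omega\big((1-\sigma)(\frac{n}{\eps^2}+\frac{d}{\sigma\eps})\big)$ &
 \S\ref{sec:lbvalue}\\
MEB radius, lower bound & $\Omega\big(\frac{n+d}{\eps}\big)$ &
 $\tilde\Omega\big(\frac{n}{\eps^2}+\frac{d}{\eps}\big)$ & \S\ref{sec:meb}\\ \hline
\end{tabular}
\caption{Results for $\eps\ll\sigma(1-\sigma)$ and large $n,d$. Our bounds in the
first two lines are for failure probability $1/n$, and in the last two for failure
probability $1/3$.}\label{fig:results}
\end{figure}

Running times are in the unit-cost real RAM, with constant-time access to any
entry of the input. Lower bounds count the entries read, and place no restriction
on the sparsity of the input. The notations $\Otil$, $\tilde\Omega$ and
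$\tilde\Theta$ hide factors polylogarithmic in $nd/\eps$. Logarithms are natural.

\paragraph{Formal Description: Classification}
The input is an $n\times d$ matrix $A$, with $n\ge2$, whose rows $A_i$ lie in the
Euclidean unit ball $\ball$. Each example has already been multiplied by its
label. With $\Delta$ the unit simplex of $\R^n$, the \emph{margin} is
\begin{equation}\label{eq:margin}
\sigma=\sigma(A)\equiv\max_{x\in\ball}\min_iA_ix=\min_{p\in\Delta}\norm{A\trans p},
\end{equation}
where the equality is the minimax theorem. A vector $x\in\ball$ is an
\emph{$\eps$-approximate solution} if $\min_iA_ix\ge\sigma-\eps$. An
\emph{$\eps$-estimate} of the margin is a number within $\eps$ of $\sigma$. For
$x\in\ball$ and $p\in\Delta$ let
\[
\gap(x,p)\equiv\norm{A\trans p}-\min_iA_ix\ \ge0 .
\]
If $\gap(x,p)\le\eps$, then $x$ is an $\eps$-approximate solution and
$\norm{A\trans p}$ is an $\eps$-estimate.

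\paragraph{Formal Description: Minimum Enclosing Ball (MEB)}
For the same input, the squared MEB radius is
$\min_{c\in\R^d}\max_i\norm{A_i\trans-c}^2$. As in \cite{CHW}, the norms of the
rows are given.

\subsection{Related work}

Sublinear row and column sampling for matrix games goes back to Grigoriadis and
Khachiyan \cite{GK}. From \cite{CHW} we take $\ell_2$-sampling, the quadratic
multiplicative update, verification by sampling, and the idea, used there for MEB,
of updating the primal point less often than the dual one. For MEB they give an
$\Otil(\eps^{-2}n+\eps^{-1}d)$ algorithm. Their $\tilde\Omega(\eps^{-2}n)$ lower
bound applies to algorithms that output a coreset, or a center in the convex hull
of the input. For the radius alone their bound is $\Omega(\eps^{-1}(n+d))$.

Later improvements for classification read the whole input. With $M$ the number of
nonzero entries plus $n+d$, they include running times
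$\Otil(M+\sqrt{M(n+d)}/\eps)$ by Carmon, Jin, Sidford and Tian \cite{CJST19},
$\Otil(nd+n(d/\eps)^{2/3}+d\eps^{-2})$ by Carmon, Jambulapati, Jin and Sidford
\cite{CJJS}, and $\Otil(M\eps^{-2/3}+\eps^{-2})$ by Karmarkar, O'Carroll and
Sidford \cite{KOS}. The only sublinear bound in the recent comparison
\cite[Table~1]{KOS} is still $\Otil(\eps^{-2}(n+d))$. Coordinate methods
\cite{CJST20} gain from sparsity, given preprocessing or stronger access to $A$.
Ding \cite{Ding} obtains sublinear algorithms by assuming stability or by relaxing
the guarantee so that some points may be left uncovered.

Our primal step is that of Frank and Wolfe \cite{FW}, used for polytope distance
by Gilbert \cite{Gil}. Its margin-dependent rate with exact inner products is due
to G\"artner and Jaggi \cite{GJ}. The same effect appears in online learning as
the fast rate of follow-the-leader on curved sets, shown by Huang, Lattimore,
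Gy\"orgy and Szepesv\'ari \cite{HLGS}. Our analysis of the dual step avoids
clipping by an exponential moment argument in the manner of Catoni \cite{Cat}.

The lower bounds hide single entries at random positions, as in \cite{CHW}, and
Lemma~\ref{lem:rows} adapts their construction. The main new construction is that
of \S\ref{sec:lbvalue}. It draws on two known ideas: hiding structure from
coordinate queries behind an orthogonal matrix, as in Forrelation \cite{AA} and
Tal's variant with a random matrix \cite{Tal}, and separating nearly
indistinguishable priors by a nonsmooth functional, as in Lepski, Nemirovski and
Spokoiny \cite{LNS}. The likelihood ratio we use is a classical Riesz product.

\section{Linear Classification and the Margin}\label{sec:upper}

We write $v(j)$ for the $j$th coordinate of a vector $v$, and $e_j$ for a standard
basis vector. An \emph{$\ell_2$-sample} from a nonzero $x\in\ball$ is an index $j$
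drawn with probability $x(j)^2/\norm x^2$. For any vector $a$, the estimate
$Y=a(j)\norm x^2/x(j)$ has
\begin{equation}\label{eq:l2}
\E Y=a\trans x,\qquad \E Y^2\le\norm a^2 .
\end{equation}
If $x=0$, all such estimates are taken to be $0$. After $O(d)$ preprocessing, each
sample takes $O(1)$ time by the alias method \cite{Vose}.

If $x^*$ is optimal in \eqref{eq:margin}, then
\begin{equation}\label{eq:radius}
\norm{A_i\trans-\sigma x^*}^2\le1-2\sigma^2+\sigma^2=1-\sigma^2
\qquad\text{for all }i.
\end{equation}
So the convex hull of the rows has diameter at most $D\equiv2\sqrt{1-\sigma^2}$.

\subsection{The Unbalanced Perceptron}

Algorithm~\ref{alg:1} runs for $K$ epochs. In each it reads $b$ columns and one
row. The point $y_k$ stays in the convex hull of the rows, and $x_k$ is a smoothed
normalization of $y_{k-1}$. The vector $v$ estimates $Ax_k$ up to a common shift
of its coordinates. The shift does not affect regret, and by \eqref{eq:l2} it
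reduces the second moments to $D^2$.

\begin{algorithm}[h]
\caption{Unbalanced Perceptron}\label{alg:1}
\begin{algorithmic}[1]
\STATE Input: $A$, an accuracy $\eps_0>0$, integers $K,b\ge1$.
\STATE $y_0\gets A_1\trans$, \ $w\gets\one_n$, \ $\Lambda\gets2(\log n)/\eps_0$.
\FOR{$k=1$ to $K$}
  \STATE $\omega_k\gets\frac{2k}{K(K+1)}$, \ $\eta\gets\Lambda\omega_k/b$, \
         $x_k\gets y_{k-1}/\sqrt{\norm{y_{k-1}}^2+\eps_0^2}$.
  \FOR{$s=1$ to $b$}
    \STATE $p_{k,s}\gets w/\norm w_1$. Draw an $\ell_2$-sample $j$ from $x_k$.
    \STATE For $i\in[n]$: \ $v(i)\gets(A_i(j)-A_1(j))\norm{x_k}^2/x_k(j)$.
    \STATE For $i\in[n]$: \ $w(i)\gets w(i)(1-\eta v(i)+\eta^2v(i)^2)$.
  \ENDFOR
  \STATE Draw $i_k$ from the distribution $q_k\equiv\frac1b\sum_sp_{k,s}$.
  \STATE $y_k\gets\frac{k-1}{k+1}\,y_{k-1}+\frac2{k+1}A_{i_k}\trans$.
\ENDFOR
\RETURN $\bar x=\sum_k\omega_kx_k$, \ $\bar p=\sum_k\omega_ke_{i_k}$, \ and
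        $y_K=A\trans\bar p$.
\end{algorithmic}
\end{algorithm}

We begin with the cost.

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:1} runs in time $O(K(d+bn))$.
\end{lemma}
\begin{proof}
An epoch spends $O(d)$ time on $x_k$, its alias table, $y_k$ and the running sum
for $\bar x$. It spends $O(n)$ time on each of its $b$ inner steps and on drawing
$i_k$.
\end{proof}

The error analysis uses one lemma for each player. Both are proved after the
theorem that combines them.

\begin{lemma}[Column Lemma]\label{lem:MW}
Let $\eta_1,\dots,\eta_T>0$ be fixed, and let $v_1,\dots,v_T$ be finitely
supported random vectors in $\R^n$. Suppose that, given the history before step
$t$, the vector $v_t$ has mean $\mu_t$ and each of its coordinates has second
moment at most $D^2$. Put $w_1=\one_n$, $p_t=w_t/\norm{w_t}_1$ and
$w_{t+1}(i)=w_t(i)(1-\eta_tv_t(i)+\eta_t^2v_t(i)^2)$. Then
\[
\E\Big[\sum_t\eta_tp_t\trans\mu_t-\min_i\sum_t\eta_t\mu_t(i)\Big]
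\le2\log n+2D^2\sum_t\eta_t^2 .
\]
\end{lemma}

\begin{lemma}[Row Lemma]\label{lem:FW}
For every sequence $i_1,\dots,i_K$ in Algorithm~\ref{alg:1},
\[
\norm{y_K}\le\sum_k\omega_kA_{i_k}x_k+\eps_0+\frac{3D^2}{K(\sigma+\eps_0)} .
\]
\end{lemma}

\begin{theorem}\label{thm:gap}
The output of Algorithm~\ref{alg:1} satisfies
\[
\E\gap(\bar x,\bar p)\le2\eps_0+\frac{12(1-\sigma^2)}{K(\sigma+\eps_0)}
+\frac{32(1-\sigma^2)\log n}{\eps_0Kb}.
\]
\end{theorem}
\begin{proof}
The $\omega_k$ sum to one, so $\bar x\in\ball$ and $\bar p\in\Delta$. Apply
Lemma~\ref{lem:MW} to the $T=Kb$ inner steps. During epoch $k$ we have
$\mu_t=Ax_k-(A_1x_k)\one_n$, and the multiple of $\one_n$ cancels on the left side
of the lemma. As $\omega_k\le2/K$, we have $\sum_t\eta_t^2\le2\Lambda^2/(Kb)$.
Dividing by $\Lambda$ gives
\[
\E\Big[\sum_k\omega_kq_k\trans Ax_k-\min_iA_i\bar x\Big]
\le\eps_0+\frac{8D^2\log n}{\eps_0Kb}.
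\]
Both $x_k$ and $q_k$ are determined before $i_k$ is drawn, so
$\E[A_{i_k}x_k]=\E[q_k\trans Ax_k]$. Add the expectation of the inequality in
Lemma~\ref{lem:FW}, and substitute $D^2=4(1-\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:MW}]
Let $\psi(r)=1+r+r^2>0$ and $V=D^2\sum_t\eta_t^2$. Since
$\psi(r)\psi(-r)=1+r^2+r^4\ge1$, the expectation given the history satisfies
\[
\E_t\frac1{\psi(-\eta_tv_t(i))}\le\E_t\psi(\eta_tv_t(i))
\le\exp(\eta_t\mu_t(i)+\eta_t^2D^2).
\]
By iterated conditioning,
$X_i\equiv w_{T+1}(i)^{-1}\exp(-\sum_t\eta_t\mu_t(i))$ has $\E X_i\le e^V$. Using
$w_{T+1}(i)\le\norm{w_{T+1}}_1$ and then Jensen's inequality,
\[
\E\Big[-\log\norm{w_{T+1}}_1-\min_i\sum_t\eta_t\mu_t(i)\Big]
\le\E\log\sum_iX_i\le\log n+V .
\]
On the other hand,
$\norm{w_{t+1}}_1/\norm{w_t}_1=1-\eta_tp_t\trans v_t+\eta_t^2\sum_ip_t(i)v_t(i)^2$.
From $\log(1+r)\le r$ we get
\[
\E\Big[\log\norm{w_{T+1}}_1+\sum_t\eta_tp_t\trans\mu_t\Big]\le\log n+V .
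\]
The lemma is the sum of the last two displays.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:FW}]
Let $f(y)=\sqrt{\norm y^2+\eps_0^2}$ and $\tau=\sqrt{\sigma^2+\eps_0^2}$. By
\eqref{eq:margin}, $f\ge\tau$ on the convex hull of the rows. Concavity of the
square root gives
\[
f(y+h)\le f(y)+\frac{2y\trans h+\norm h^2}{2f(y)} .
\]
Take $y=y_{k-1}$ and $h=\frac2{k+1}(A_{i_k}\trans-y_{k-1})$. Then $y/f(y)=x_k$ and
$x_k\trans y=f(y)-\eps_0^2/f(y)\ge f(y)-\eps_0$, so
\[
f(y_k)\le\frac{k-1}{k+1}f(y_{k-1})+\frac2{k+1}(A_{i_k}x_k+\eps_0)
+\frac{2D^2}{(k+1)^2\tau}.
\]
Multiply by $k(k+1)/2$ and sum over $k$. The terms in $f$ telescope, leaving
\[
\frac{K(K+1)}2f(y_K)\le\sum_kk(A_{i_k}x_k+\eps_0)+\frac{KD^2}\tau .
\]
To finish, use $\norm{y_K}\le f(y_K)$ and $\tau\ge(\sigma+\eps_0)/\sqrt2$.
\end{proof}

\subsection{High Success Probability and an Unknown Margin}\label{sec:hp}

We find a good value of $K$ by doubling. This requires a stopping test that also
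becomes cheaper as the margin approaches $1$.

\begin{lemma}\label{lem:test}
Let $x\in\ball$, $h\in[0,1]$ and $\eps,\delta'\in(0,1)$. There is a test which,
with probability at least $1-\delta'$, accepts if $\min_iA_ix\ge h-\eps/2$ and
rejects if $\min_iA_ix<h-\eps$. It runs in time $O(d+S)$, where the number
$S=O((1-h+\eps)\eps^{-2}n\log(n/\delta'))$ of samples is known in advance.
\end{lemma}
\begin{proof}
Put $\theta=h-3\eps/4$. Fix a row, let $\mu=A_ix$, and suppose that
$g\equiv|\mu-\theta|\ge\eps/4$. By \eqref{eq:l2}, one estimate of $\mu$ has
variance at most $1-\mu^2\le2(1-\mu)\le2(1-\theta+g)$. By Chebyshev's inequality,
the mean of $m$ estimates fails to lie strictly on the same side of $\theta$ as
$\mu$ with probability at most
\[
\frac{2(1-\theta+g)}{mg^2}\le\frac{32(1-h+\eps)}{m\eps^2}.
\]
This is at most $1/4$ for $m=\lceil128(1-h+\eps)/\eps^2\rceil$. The median of
$O(\log(n/\delta'))$ such means fails with probability at most $\delta'/n$. The
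test accepts when the medians of all rows are at least $\theta$.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
There is an algorithm that, given only $A$ and $\eps,\delta\in(0,1)$, returns
$\bar x\in\ball$, $\bar p\in\Delta$ and $\norm{A\trans\bar p}$, such that
$\gap(\bar x,\bar p)\le\eps$ with probability at least $1-\delta$. Its expected
running time is
\[
O(\Phi)=O\left((1-\sigma+\eps)\left(\frac{n\log(n/\delta)}{\eps^2}
+\frac d{\eps(\sigma+\eps)}\right)\right).
\]
\end{theorem}
\begin{proof}
Let $\eps_0=\eps/64$ and $b=\lceil d/n\rceil$. For $K=1,2,4,\dots$, run
Algorithm~\ref{alg:1} with fresh randomness, and stop at the first output accepted
by the following rule. If $K\ge n$, compute the gap exactly and accept if it is at
most $\eps$. If $K<n$, consider the test of Lemma~\ref{lem:test} with $x=\bar x$,
$h=\norm{y_K}$ and $\delta'=\delta/(8n)$. Run it if $S\le K(n+d)$, and otherwise
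reject. By Lemma~\ref{lem:time}, a trial costs $O(K(n+d))$ in every case.

At most $n$ trials use the sampling test. So the probability that an output with
gap greater than $\eps$ is ever accepted is at most $\delta$.

For the running time, note that $h\ge\sigma$, so $S$ is always at most some
$S_0=O(\Phi)$. Let $K_0\ge1$ be the least power of two with
\[
K_0\ge\max\Big\{\frac{12(1-\sigma^2)}{\eps_0(\sigma+\eps_0)},\
\frac{32(1-\sigma^2)\log n}{\eps_0^2\,b},\ \frac{S_0}{n+d}\Big\}.
\]
Since $(n+d)/b\le2n$ and $\Phi=\Omega(n+d)$, we have $K_0(n+d)=O(\Phi)$. For
$K\ge K_0$, Theorem~\ref{thm:gap} bounds the expected gap by $4\eps_0=\eps/16$.
The gap is nonnegative, so it is at most $\eps/2$ with probability at least $7/8$,
and the trial accepts with probability at least $3/4$. The trial with $K=2^jK_0$
is therefore reached with probability at most $4^{-j}$. The expected time is
$O(K_0(n+d))\cdot(1+\sum_{j\ge0}2^{-j})=O(\Phi)$.
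\end{proof}

\section{Lower bounds}

In this section $\sigma\in(0,1)$ is a parameter, and $\rho\equiv\sqrt{1-\sigma^2}$,
so that $1-\sigma\le\rho^2\le2(1-\sigma)$. We identify rows with vectors in
$\R^d$. Let $\cA(\sigma)$ be the set of $n\times d$ matrices with rows in $\ball$
and
\[
|\sigma(A)-\sigma|\le\sigma(1-\sigma)/2 .
\]
On this set, $\sigma(A)$ and $1-\sigma(A)$ are within a factor of two of $\sigma$
and $1-\sigma$. Algorithms may be randomized and adaptive, and may know $\sigma$.
The \emph{cost} of an algorithm on a set of inputs is the largest expected number
of entries it reads on one of them. We assume throughout that
\begin{equation}\label{eq:range}
\eps\le\frac{\sigma(1-\sigma)}{200},\qquad n\ge\frac{1-\sigma}{\sigma\eps},\qquad
d\ge\frac{1-\sigma}{\eps^2}.
\end{equation}
Conditions like the last two are unavoidable, as $nd$ reads always suffice.

\subsection{Classification}\label{sec:lbclass}

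\begin{theorem}\label{thm:search}
Assume \eqref{eq:range}, $\delta\le1/20$ and
$d\ge(1-\sigma)\eps^{-2}\log(1/\delta)$. An algorithm that finds an
$\eps$-approximate solution with probability at least $1-\delta$ for every input in
$\cA(\sigma)$ has cost
\[
\Omega\left((1-\sigma)\left(\frac{n\log(1/\delta)}{\eps^2}
+\frac d{\sigma\eps}\right)\right).
\]
\end{theorem}

For $\delta\le1/n$ this matches Theorem~\ref{thm:main} up to a constant factor. We
treat the term in $d$ first, in a form that also covers estimation.

\begin{lemma}\label{lem:rows}
Assume \eqref{eq:range}. On the matrices in $\cA(\sigma)$ with unit rows, finding
an $\eps$-approximate solution with probability $2/3$ has cost
$\Omega((1-\sigma)d/(\sigma\eps))$, and so does finding an $\eps$-estimate of the
margin.
\end{lemma}
\begin{proof}
Let $k=\lfloor\rho^2/(8\sigma\eps)\rfloor$, so that $1\le k\le\min(n,d)/4$. Split
the rows into $k$ groups of at least two rows each. Choose distinct
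$j_1,\dots,j_k\in[d-1]$ uniformly at random, and let every row of $A$ in group $i$
be $\sigma e_d+\rho e_{j_i}$. By \eqref{eq:margin},
\[
\sigma(A)=\sqrt{\sigma^2+\rho^2/k}\ \in(\sigma+2\eps,\ \sigma+8\eps].
\]

Suppose the cost is at most $kd/288$. Then some fixed group $i$ receives at most
$d/288$ reads in expectation, and so receives more than $d/24$ with probability at
most $1/12$. Let $\mathcal E$ be the event that column $j_i$ is read in a row of
group $i$. Given the coins and the other $j_{i'}$, the reads in group $i$ follow a
fixed sequence until $\mathcal E$ occurs, while $j_i$ is uniform over $d-k\ge d/2$
columns. Hence $\Pr[\mathcal E]\le1/12+1/12=1/6$.

Form $A'$ by negating the entry in column $j_i$ in one row of group $i$, and $A''$
by negating it in all rows of that group. Then $\sigma(A')=\sigma$, so no number is
an $\eps$-estimate for both $A$ and $A'$. Also $\sigma(A'')=\sigma(A)$. An
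$\eps$-approximate solution must have $x(j_i)>0$ for $A$, and $x(j_i)<0$ for $A''$.
All three matrices are in $\cA(\sigma)$, and outside $\mathcal E$ the algorithm
runs identically on them. For either problem, then, two of the success
probabilities sum to at most $7/6<4/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
It remains to obtain the term in $n$. Let $t$ be the largest integer with
$4^{-t-1}>\delta$. Then $1\le t\le\log(1/\delta)$ and $t=\Omega(\log(1/\delta))$.
Let $h=\lfloor\rho^2/(100\eps^2)\rfloor\ge1/\eps$ and $m=th\le d$. Put
$u=m^{-1/2}\sum_{j\le m}e_j$, and let $A^0$ have all rows equal to $\sigma u$.

For $i\in[n]$ and a set $J\subseteq[m]$ of size $t$, form $A^{i,J}$ from $A^0$ by
subtracting $\rho t^{-1/2}\sum_{j\in J}e_j$ from row $i$. That row has squared norm
at most $\sigma^2+\rho^2=1$. Deleting the coordinates $J$ from $u$ and normalizing
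shows that
\[
\sigma\ge\sigma(A^{i,J})\ge\sigma\sqrt{1-1/h}\ge\sigma-\eps .
\]
Call a coordinate $j\le m$ of $x\in\ball$ \emph{large} if $x(j)\ge1/(2\sqrt m)$. If
all coordinates in $J$ are large, then
$A^{i,J}_ix\le\sigma-\rho/(2\sqrt h)\le\sigma-5\eps$, so $x$ is not an
$\eps$-approximate solution for $A^{i,J}$.

Suppose the cost is at most $nm/32$. With probability at least $1/2$, the run on
$A^0$ is correct and makes at most $nm/8$ reads. Fix such a run, with output $x$.
Correctness gives $u\trans x\ge1-\eps/\sigma$, and so
$\norm{x-u}^2\le2\eps/\sigma\le1/100$. Thus all but $m/25$ of the first $m$
coordinates are large. At least half of the rows receive at most $m/4$ reads, and
in each of these at least $m/2$ coordinates are both large and unread. Since
$t\le m/4$, a uniformly random $J$ consists of such coordinates with probability at
least $4^{-t}$. In that case the run on $A^{i,J}$ with the same coins returns the
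same $x$, and fails.

The failure probability for a random pair $(i,J)$ is therefore at least
$4^{-t-1}>\delta$, a contradiction. So the cost exceeds
$nm/32=\Omega((1-\sigma)n\eps^{-2}\log(1/\delta))$.
\end{proof}

\subsection{An $\tilde\Omega(n\eps^{-2})$ Bound for Estimating the Margin}
\label{sec:lbvalue}

\subsubsection{Intuition}

Think of $\sigma$ as a constant. In the last proof, one row was violated by about
$\eps$, and it took $n\eps^{-2}$ reads to find. But that row changed the margin by
only about $\eps^2$. To change the margin by $\eps$ we need $k\approx1/\eps$ such
rows, and then one of them can be found with $n\eps^{-2}/k\approx n/\eps$ reads.
So testing for the presence of planted rows gives only the bound of \cite{CHW}.

We instead plant about $k$ rows in \emph{every} instance, and let them carry the
coordinates of a vector $\beta\in\R^k$. The other rows are arranged so that the
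margin is an explicit function of
\[
F(z)\equiv\norm z^2+\norm{z_+}^2,\qquad z=H\trans\beta,
\]
for a fixed orthogonal matrix $H$. Here $z_+=\max(z,0)$ and $z_-=\max(-z,0)$,
coordinatewise. We show that estimating $F$ to relative error about
$\log^{-3/2}k$ requires a constant fraction of the coordinates of $\beta$. The
algorithm must then find a constant fraction of the planted rows.

\subsubsection{Probabilistic Lemmas}

In this subsection $k$ is sufficiently large, and $o(1)$ refers to $k\to\infty$.
The first lemma is a standard net argument, given in Appendix~\ref{app}.

\begin{lemma}\label{lem:H}
There is an absolute constant $c_0\in(0,1)$ such that, for all large $k$, some
orthogonal $k\times k$ matrix $H$ has $\norm{H\one_k}_\infty\le2\sqrt{\log k}$, and
has operator norm at most $1/2$ on every submatrix with at most $c_0k$ rows and at
most $c_0k$ columns.
\end{lemma}

Fix such an $H$. Let $\varphi$ be the standard normal density, and put
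$a=4^{-1/c_0}$ and $\lambda=2\sqrt{\log k}$. We define two distributions of
$z\in\R^k$, both with independent coordinates. Under $P_0$ each coordinate has
density $\varphi(t)$, and under $P_1$ it has density $\varphi(t)(1+a\sin\lambda t)$.

\begin{lemma}\label{lem:indist}
If an algorithm adaptively reads at most $c_0k$ coordinates of $\beta=Hz$, then its
acceptance probabilities under $P_0$ and $P_1$ differ by $O(k^{-1/2})$.
\end{lemma}
\begin{proof}
We may fix the coins. Let $\mathcal T$ be the transcript and $S$ the set of
coordinates read. Under $P_0$ the vector $\beta$ is standard normal, so given
$\mathcal T$ its coordinates outside $S$ are independent standard normals. Write
$|w|$ for the number of nonzero entries of $w$. Expanding the sines, the likelihood
ratio of $P_1$ to $P_0$ is
\[
R=\prod_{l\in[k]}(1+a\sin\lambda z(l))
=1+\sum_{0\ne w\in\{0,\pm1\}^k}c_w\exp(\mathrm i\lambda(Hw)\trans\beta),
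\qquad|c_w|=(a/2)^{|w|}.
\]
The conditional expectation under $P_0$ of the exponential indexed by $w$ has
modulus $\exp(-\lambda^2\norm{(Hw)_{[k]\setminus S}}^2/2)$. If $|w|\le c_0k$, then
$\norm{(Hw)_S}^2\le|w|/4$ by Lemma~\ref{lem:H}, while $\norm{Hw}^2=|w|$. The
modulus is then at most $k^{-3|w|/2}$. For larger $|w|$ we bound it by $1$. There
are $\binom kt2^t$ vectors with $|w|=t$, so for almost every transcript
\[
\big|\E_0[R\mid\mathcal T]-1\big|
\le\sum_{t\ge1}\binom ktk^{-3t/2}+\sum_{t>c_0k}\binom kta^t
\le(1+k^{-3/2})^k-1+2^k4^{-k}=O(k^{-1/2}).
\]
Finally, for an event $\mathcal E$ determined by $\mathcal T$, we have
$P_1(\mathcal E)-P_0(\mathcal E)=\E_0[1_{\mathcal E}(\E_0[R\mid\mathcal T]-1)]$.
\end{proof}

The function $F$ nevertheless separates the two distributions.

\begin{lemma}\label{lem:typical}
There are absolute constants $c_1,C_1>0$ such that, with
$\Gamma=c_1k/\log^{3/2}k$, the following hold with probability $1-o(1)$.
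\begin{enumerate}
\item Under either distribution, $F(z)\le2k$, and $\norm{Hz_+}_\infty$ and
$\norm{Hz_-}_\infty$ are at most $C_1\sqrt{\log k}$.
\item Under $P_0$, $F(z)\ge3k/2-\Gamma$. Under $P_1$, $F(z)\le3k/2-2\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E_0F=3k/2$. Let $g(t)=t^2\varphi(t)$. Since $g$ is even, the term
$\norm z^2$ has the same mean under both distributions, and so
$\E_1F-\E_0F=ak\int_0^\infty g(t)\sin\lambda t\,dt$. Four integrations by parts give
\[
\int_0^\infty g(t)\sin\lambda t\,dt
=\frac{g(0)}\lambda-\frac{g''(0)}{\lambda^3}
+\frac1{\lambda^4}\int_0^\infty g^{(4)}(t)\sin\lambda t\,dt
=-\frac{2\varphi(0)}{\lambda^3}+O(\lambda^{-4}).
\]
Thus $\E_1F\le3k/2-3\Gamma$ for a small enough $c_1$. Both coordinate densities are
at most $2\varphi$, so $F$ has variance $O(k)=o(\Gamma^2)$. Chebyshev's inequality
gives all the claims about $F$.

The coordinates of $z_+$ are i.i.d., with a mean $\mu\in[0,1]$ and sub-Gaussian
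norm $O(1)$. The rows of $H$ are unit vectors. By Hoeffding's inequality for
sub-Gaussian sums \cite[Theorem~2.6.3]{Ver}, each coordinate of
$H(z_+-\mu\one_k)$ exceeds $t$ in absolute value with probability at most
$2e^{-\Omega(t^2)}$. Take a union bound, and use
$\norm{H\one_k}_\infty\le2\sqrt{\log k}$. The same argument applies to $z_-$.
\end{proof}

\subsubsection{The Lower Bound}

\begin{theorem}\label{thm:value}
Assume \eqref{eq:range}, that $\eps$ is below a sufficiently small absolute
constant, and that $\eps\log^3(1/\eps)\le\sigma(1-\sigma)$. An algorithm that finds
an $\eps$-estimate of the margin with probability at least $2/3$, for every matrix
in $\cA(\sigma)$ with unit rows, has cost
\[
\Omega\left((1-\sigma)\left(\frac n{\eps^2\log^4(1/\eps)}
+\frac d{\sigma\eps}\right)\right).
\]
\end{theorem}

The term in $d$ is Lemma~\ref{lem:rows}. We now construct the inputs for the term
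in $n$.

\paragraph{Parameters}
Let $\ell=\log(1/\eps)$ and $c=c_1/2000$, and put
\[
k=\Big\lfloor\frac{c\rho^2}{\sigma\eps\ell^{3/2}}\Big\rfloor,\quad
\gamma=\frac\rho{8\sigma k},\quad
m=\Big\lfloor\frac1{8C_1^2\gamma^2\ell}\Big\rfloor,\quad
L=\frac1{\gamma\sqrt m},\quad
N=\Big\lfloor\frac n{8k}\Big\rfloor .
\]
Both $\sigma$ and $\rho^2$ are at least $\eps\ell^3$. Hence
$m=\Theta(\rho^2/(\eps^2\ell^4))$, and each of
\[
k,\qquad m/k,\qquad m\rho^2,\qquad n/k,\qquad d/m
\]
tends to infinity as $\eps\to0$, uniformly in the other parameters. Also
$k\le\eps^{-2}$, so $\log k\le2\ell$ and $L\ge2C_1\sqrt{\log k}$.

\paragraph{Columns}
We use $k+3m\le d$ columns and leave the rest zero. The first $k$ have basis
vectors $e_1,\dots,e_k$, and we identify their span with $\R^k$. The others form
$m$ \emph{cells}, where cell $j$ has three columns with basis vectors
$f_j,f_j',f_j''$. Let $u=m^{-1/2}\sum_jf_j$.

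\paragraph{Rows}
There are $2k$ \emph{blocks}, indexed by $(i,s)\in[k]\times\{\pm1\}$, each with $N$
\emph{base rows}. A random \emph{layout} is chosen independently of $z$, as
follows. In each block, one uniformly chosen base row is \emph{special}, and the
others are \emph{decoys}. Each of these rows gets a \emph{marked cell}. The marked
cells are independent and uniform in $[m]$, conditioned on the $2k$ special rows
having distinct cells.

Given $\beta=Hz$, let $t_i$ be $\beta(i)/L$ clipped to $[-1,1]$. Every base row has
the form $\sigma u+(\rho/2)v$, and we call $v$ its \emph{offset}. A row of block
$(i,s)$ with marked cell $j$ has offset
\[
v=\begin{cases}
se_i+f_j&\text{if it is a decoy},\\[2pt]
v_{i,s}\equiv se_i+st_if_j+\sqrt{1-t_i^2}\,f_j'&\text{if it is special}.
\end{cases}
\]
There are also $k+1$ \emph{public} base rows, with offsets $He_1,\dots,He_k$ and
$0$, and with marked cell $1$. Every base row has squared norm at most
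$\sigma^2+\rho/\sqrt m+\rho^2/2\le1$.

For each base row $B$, with marked cell $j$, the matrix $A$ contains the two unit
vectors $B\pm\sqrt{1-\norm B^2}\,f_j''$. This gives $2(2kN+k+1)\le n$ rows. The
remaining rows are copies of one that comes from a public base row.

\begin{lemma}[Margin Lemma]\label{lem:formula}
If $z$ satisfies part 1 of Lemma~\ref{lem:typical}, then for every layout
\[
\sigma(A)=\sigma\sqrt{1-\gamma^2F(z)/2}.
\]
\end{lemma}
\begin{proof}
We exhibit matching primal and dual solutions. Let
\[
\alpha=-\frac\gamma2H(z+z_+),\qquad\nu=\gamma z_+,\qquad
x=u+\sum_{i,s}(s\alpha(i))_+\,v_{i,s}+\sum_l\nu(l)He_l .
\]
The part of $x$ in the first $k$ columns is
$\xi=\alpha+H\nu=\frac\gamma2Hz_-$, and it satisfies $\xi+\gamma\beta=-\alpha$.
Since $\norm{Hz_\pm}_\infty\le L/2$ and $z=z_+-z_-$, we have
\[
\norm\beta_\infty\le L,\qquad\norm\xi_\infty\le\gamma L/4,\qquad
\norm\alpha_\infty\le3\gamma L/4 .
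\]
In particular no clipping occurs, and $t_i/\sqrt m=\gamma\beta(i)$.

We claim that $v\trans x\ge0$ for every offset $v$, with equality whenever $v$ has
a positive coefficient in the definition of $x$. This is trivial for the zero
offset. There are three other cases.
\begin{itemize}
\item For a public offset, $(He_l)\trans x=\frac\gamma2z_-(l)\ge0$. This vanishes
when $\nu(l)>0$.
\item For a special offset, since the special cells are distinct,
\[
v_{i,s}\trans x=s\xi(i)+s\gamma\beta(i)+(s\alpha(i))_+
=-s\alpha(i)+(s\alpha(i))_+\ge0 .
\]
This vanishes when $s\alpha(i)>0$.
\item For a decoy offset with cell $j$, at most one special row has the same cell.
So $(se_i+f_j)\trans x\ge m^{-1/2}-\norm\xi_\infty-\norm\alpha_\infty\ge0$, as
$m^{-1/2}=\gamma L$.
\end{itemize}
By the claim $(x-u)\trans x=0$, and therefore
\[
\norm x^2=u\trans x=1+\gamma\alpha\trans\beta=1-\gamma^2F(z)/2 .
\]

The vector $x$ is zero in the columns $f_j''$. So every row of $A$ has inner
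product at least $\sigma u\trans x=\sigma\norm x^2$ with $x$, which gives
$\sigma(A)\ge\sigma\norm x$.

For the reverse inequality, give each base row with a nonzero offset a weight equal
to $2\sigma/\rho$ times the coefficient of that offset in $x$. As
$\norm\alpha,\norm\nu\le\gamma\norm z\le2\gamma\sqrt k$, the total weight is
\[
\frac{2\sigma}\rho(\norm\alpha_1+\norm\nu_1)\le\frac{2\sigma}\rho\cdot4\gamma k=1 .
\]
Put the remaining weight on the base row with offset $0$. This convex combination
equals $\sigma x$. Each base row is the midpoint of two rows of $A$, so
$\sigma(A)\le\sigma\norm x$ by \eqref{eq:margin}.
\end{proof}

Say that a base row is \emph{found} when the algorithm reads an entry in its marked
cell, in either of its two rows of $A$. A block is \emph{hit} when its special row
is found. Outside its marked cell, every row of block $(i,s)$ agrees with
$\sigma u+(\rho/2)se_i$. So a read depends on $\beta$ only if it hits a block
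$(i,s)$, and then it depends only on $\beta(i)$.

\begin{lemma}\label{lem:hits}
Fix $z$ and $\theta>0$. An algorithm that always makes at most $\theta^2kNm$ reads
hits at most $17\theta k$ blocks in expectation over the layout.
\end{lemma}
\begin{proof}
Let $q=\theta Nm$. At most $\theta k$ blocks receive more than $q$ reads. As there
are $2k$ blocks, it is enough to show that a given block is hit within its first
$q$ reads with probability at most $8\theta$.

Fix the coins and the layouts of all other blocks. The layout of the given block
then consists of a uniform special index and independent uniform cells, conditioned
on the special cell avoiding $2k-1$ given cells. That event has probability at
least $1/2$. We drop the conditioning, at the price of a factor of two.

Now run the algorithm with the special row of this block replaced by a decoy with
the same marked cell. The two runs agree until that row is found. The new run is
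independent of the special index. So the probability of a hit within $q$ reads is
$\E X/N$, where $X$ is the number of base rows of the block found within its first
$q$ reads in the new run.

At most $2q/m$ base rows receive more than $m/2$ of these reads. If a base row has
not been found and has so far received at most $m/2$ reads, then given the history
its marked cell is uniform over at least $m/2$ cells. The next read in it finds it
with probability at most $2/m$. Hence $\E X\le4q/m=4\theta N$, as required.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:value}}

Call $z$ \emph{typical} for $P_0$, or for $P_1$, if it satisfies the corresponding
conclusions of Lemma~\ref{lem:typical}. For typical $z$, Lemma~\ref{lem:formula}
gives
\[
0\le\sigma-\sigma(A)\le\sigma\gamma^2k=\frac{\rho^2}{64\sigma k}
=O(\eps\ell^{3/2}),
\]
so $A\in\cA(\sigma)$ when $\eps$ is small. The function
$r\mapsto\sigma\sqrt{1-\gamma^2r/2}$ decreases at rate at least $\sigma\gamma^2/4$.
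So any margin arising from a $z$ typical for $P_1$ exceeds any margin arising from
a $z$ typical for $P_0$ by at least
\[
\frac{\sigma\gamma^2\Gamma}4=\frac{c_1\rho^2}{256\,\sigma k\log^{3/2}k}
\ge\frac{c_1\eps}{256\cdot2^{3/2}c}>2\eps .
\]
Comparing an $\eps$-estimate with a fixed threshold therefore distinguishes the two
cases.

Let $\theta=c_0/340$ and $Q=\theta^2kNm$, and suppose some algorithm as in the
theorem has cost at most $Q/20$. Given query access to $\beta$, draw a layout and
simulate the algorithm on $A$, querying $\beta(i)$ when a block $(i,s)$ is first
hit. Abort if the algorithm tries to exceed $Q$ reads, or to hit more than $c_0k$
blocks. Otherwise compare its answer with the threshold.

For typical $z$, the first kind of abort has probability at most $1/20$ by Markov's
inequality. The second has probability at most $17\theta/c_0=1/20$ by
Lemma~\ref{lem:hits}. So under each of $P_0$ and $P_1$, the simulation names the
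distribution correctly with probability at least $2/3-1/10-o(1)>0.55$. It reads at
most $c_0k$ coordinates of $\beta$, which contradicts Lemma~\ref{lem:indist}. The
cost is therefore more than
\[
Q/20=\Omega(nm)=\Omega\big((1-\sigma)n/(\eps^2\ell^4)\big). \tag*{$\square$}
\]

\subsection{Minimum Enclosing Ball}\label{sec:meb}

The hard inputs have unit rows, so being given the norms does not help.

\begin{corollary}
Let $\eps$ be below a sufficiently small constant, $n\ge\eps^{-1}$ and
$d\ge\eps^{-2}$. Estimating the squared MEB radius of $n$ unit vectors in $\R^d$ to
within $\eps$, with probability $2/3$, has cost
\[
\Omega\left(\frac n{\eps^2\log^4(1/\eps)}+\frac d\eps\right).
\]
\end{corollary}
\begin{proof}
For unit rows the squared radius equals $1-\sigma(A)^2$. It is at most this by
\eqref{eq:radius}. It is at least this because, for $p$ optimal in
\eqref{eq:margin} and any center $c$,
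\[
\sum_ip(i)\norm{A_i\trans-c}^2=1-\sigma(A)^2+\norm{A\trans p-c}^2 .
\]
On $\cA(1/2)$ we have $\sigma(A)\ge3/8$, so an estimate of $\sigma(A)^2$ within
$\eps$ yields a $3\eps$-estimate of $\sigma(A)$. Apply Theorem~\ref{thm:value} with
$\sigma=1/2$ and accuracy $3\eps$.
\end{proof}

Thus the $\Otil(\eps^{-2}n+\eps^{-1}d)$ running time of \cite[\S3]{CHW} is optimal
up to polylogarithmic factors, even when only the radius is wanted.

\section{Concluding Remarks}

In the range of Theorem~\ref{thm:search}, and for $\delta\le1/n$, the complexity of
finding an approximate maximum-margin classifier is now known up to a constant
factor. For constant $\delta$ our bounds on the term in $n$ differ by a factor
$\log n$. For estimating the margin they differ by a further $\log^4(1/\eps)$, and
we do not know whether estimation is in fact cheaper by a logarithmic factor.

The lower bound $\Omega((n+d)/(\sigma\eps))$ of \cite[\S7.1]{CHW} is stated for
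margins up to about $1-\eps$. The gain in margin in its construction carries a
factor $1-\sigma$, however, and Theorem~\ref{thm:main} shows that the bound cannot
hold uniformly as $\sigma\to1$. This is why Figure~\ref{fig:results} quotes it only
for $\sigma$ bounded away from $1$.

\appendix
\section{Auxiliary lemma}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Let $H$ be a Haar-random orthogonal matrix. For fixed unit vectors $v$ and $w$, the
vector $Hw$ is uniform on the sphere, and the bound on spherical caps
\cite[Lemma~2.2]{Ball} gives
\begin{equation}\label{eq:cap}
\Pr[|v\trans Hw|>t]\le2e^{-kt^2/2}.
\end{equation}
Taking $v=e_i$ and $w=\one_k/\sqrt k$, with a union bound over $i$, shows that
$\norm{H\one_k}_\infty>2\sqrt{\log k}$ with probability at most $2/k$.

Let $r=\lfloor c_0k\rfloor$. It is enough to bound the $r\times r$ submatrices. The
unit sphere of $\R^r$ has a $1/4$-net of size at most $9^r$, and the operator norm
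of an $r\times r$ matrix $B$ is at most twice the maximum of $|v\trans Bw|$ over
$v,w$ in the net \cite[\S4.2, \S4.4]{Ver}. By \eqref{eq:cap} with $t=1/4$, some
$r\times r$ submatrix has norm above $1/2$ with probability at most
\[
\binom kr^2\,81^r\cdot2e^{-k/32}\le2\,(9e/c_0)^{2c_0k}e^{-k/32}.
\]
For a small enough constant $c_0$ this tends to zero. So for large $k$, both
properties hold with positive probability.
\end{proof}

\end{document}
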